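\documentclass[11pt,fleqn]{article}

\usepackage{amssymb,amsmath}
\usepackage{natbib}
\usepackage[a4paper,margin=80pt]{geometry}

\newcounter{llst}
\newenvironment{abet}{\begin{list}{\rm (\alph{llst})}{\usecounter{llst}
\setlength{\leftmargin}{3em}\setlength{\labelwidth}{2em}\setlength{\labelsep}{1em}}}{\end{list}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{expl}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\par\medskip}
\newenvironment{example}{\begin{expl} \rm}{\hfill $\blacklozenge$\end{expl}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{\textbf{Gately Values and the Core of $n$-Player Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
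\maketitle

\begin{abstract}
\noindent
Gilles and Mallozzi showed that the Gately value belongs to the Core of every regular three-player game. We extend this theorem to $n$ players by determining the largest fraction of the surplus that a coalition can gain by rejecting the Gately value. On superadditive games with a non-empty Core this fraction is exactly $(\sqrt{n-2}-1)/(\sqrt{n-2}+1)$. We also determine it for convex games with $n \geqslant 4$, where it is at most $1-2/\sqrt n$. Next we study values of depth $k$, which use only coalitions with at most $k$ or at least $n-k$ members. The Gately value has depth one, and for square $n$ no value of depth one has a better guarantee on convex games. We prove that the least depth of a Core selector on convex games is $n/4+O(\sqrt n)$. Finally, we construct values on convex games, one for each depth, that lead from the Gately value to the Shapley value. Up to an error $O(1/\sqrt n)$, uniformly in $k$, their guarantee is optimal and equals $\max\{0,1-2\sqrt{k/n}\}$.
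\end{abstract}

\begin{description}
\item[Keywords:] Cooperative game; Gately value; Core; convex game; incomplete game.
\item[JEL classification:] C71
\end{description}

\section{Introduction: The Gately value as a Core selector}

\citet{Gately1974} proposed to divide the gains from cooperation so that all players have the same ``propensity to disrupt'' the agreement. \citet{LV1976} took the idea from three players to $n$ players, and \citet{SA2019} gave conditions for it to single out one imputation. The resulting \emph{Gately value} needs very little information. It is computed from the worths of the singletons, of their complements and of the grand coalition.

\citet{GM2023} asked when this value lies in the Core. Their Theorem 4.2 shows that it does so in every regular three-player game. For $n$ players, their Theorem 5.3 characterises Core membership of the Gately value, and of its parametric variants, the $\alpha$-Gately values, by a condition called $\alpha$-top dominance. This condition consists of one inequality for each coalition. It can fail with four players, and it can fail for convex games with five.

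Three questions remain. How large can the violation of the Core be? Can another rule do better with the same information? How much more information restores Core membership? We address them in this order.

\paragraph{The Gately value: Sharp bounds on the excess}

The \emph{relative excess} of an allocation is the largest gain that a coalition can make by leaving, divided by the surplus $v(N)-\sum_i v(\{i\})$, which we take to be positive. It vanishes exactly on the Core. Write
\begin{equation} \label{eq:psi}
\psi(r)=\frac{\sqrt r-1}{\sqrt r+1} \qquad \mbox{and, for } n \geqslant 4, \qquad r_n=\max_{s \in \{2,\ldots,n-2\}} \frac{(s-1)(n-s)}{s}.
\end{equation}
Theorem \ref{thm:Gately} shows that the largest relative excess of the Gately value is exactly $\psi(n-2)$ on superadditive games with a non-empty Core, and exactly $\psi(r_n) \leqslant 1-2/\sqrt n$ on convex games. We prove the first bound for all regular games that satisfy a condition on the coalitions of sizes $2,\ldots,n-2$. For $n=3$ that condition is void and $\psi(1)=0$, so the three-player theorem of Gilles and Mallozzi is the first case of the result.

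On convex games the loss is almost entirely due to lack of information. If $n \geqslant 4$ is a square, no rule based on the same worths has a better guarantee, and every $\alpha$-Gately value with $\alpha \neq 1$ has a strictly worse one. For other $n \geqslant 4$, no such rule gains more than $n^{-3/2}$ (Theorem \ref{thm:Optimal}).

\paragraph{Values of higher depth and the Core}

We say that a value has \emph{depth} $k$ if it depends only on the worths of coalitions with at most $k$ or at least $n-k$ members. Such a value may ask what a small group achieves alone and what is lost when a small group withdraws. Depth restricts which coalitions are consulted, not how many. A marginal vector uses only $n$ worths, but it needs one of every size.

With three players, depth one reveals the whole game. On superadditive games with a non-empty Core, a Core selector of depth $k$ exists only when the whole game is revealed, that is, when $n \leqslant 2k+1$ (Example \ref{ex:Super}). Convex games behave differently. Theorem \ref{thm:Selector} shows that on convex games a Core selector of depth $k$
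\begin{itemize}
\item does not exist if $k<n/4$;
\item exists if $k \geqslant (n-1)/3$, and also if $k \geqslant n/4+c\sqrt n$, where $c$ is an absolute constant.
\end{itemize}
So one can discard all coalitions with sizes between about $n/4$ and $3n/4$, which is all but an exponentially small fraction of them, and still name an exact Core allocation. The constant $1/4$ is best possible. We do not decide whether $k \geqslant n/4$ already suffices.

For arbitrary depth we construct an explicit value $G^k$ on convex games, where $G^1$ is the Gately value and $G^n$ is the Shapley value. By Theorem \ref{thm:Depth}, both the guarantee of $G^k$ and the best guarantee of any value of depth $k$ equal
\[
\max \left\{ 0, \, 1-2\sqrt{k/n} \, \right\}
\]
up to an error of at most $\sqrt{5/n}$, and of at most $48/n$ if $n \geqslant 5k$.

\paragraph{Relationship with other work}

On convex games the Gately value coincides with the $\tau$-value of \citet{Tijs1981}, whose Core membership was studied by \citet{DT1985}; see also \citet{Driessen1988}. Core membership for convex games with at most four players, and its failure with five, belong to that literature, and we claim no novelty for them.

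The intersection of the Cores of all games that are consistent with partial data is the \emph{strong Core} of \citet{Cerny2022}. He treats the case in which only the singletons and the grand coalition are known, and \citet{CG2023} treat player-centred data. In this language, Theorem \ref{thm:Selector} says when the strong Core of the convex extensions of the data of depth $k$ is always non-empty. We are not aware of earlier results on this question, or of earlier sharp bounds on the excess of the Gately value for general $n$. Our proofs use the marginal vectors of \citet{Shapley1971}, the diagonal formula of \citet{Owen1972} in the form of random arrival times, and the discrepancy theorems of \citet{Spencer1985} and \citet{LSV1986}.

\paragraph{Structure of the paper}

Section 2 presents a nine-player example, and Section 3 collects the definitions. Section 4 contains the sharp bounds for the Gately value and its optimality. Section 5 constructs the values of higher depth and proves the results on Core selection and on the optimal excess.

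\section{An illustrative example: Two joint projects}

Nine firms share the proceeds of two projects. Three of them, forming a set $S$, can use a common depot, and each user after the first saves one unit. The other six, forming a set $T$, can complete a contract that is worth one unit and requires all six. A coalition $X$ is therefore worth $\max\{|X \cap S|-1,0\}$, plus one unit if $T \subseteq X$. This game is convex.

Each firm is worth $0$ alone, any eight firms are worth $2$, and all nine are worth $3$. The Gately value thus pays $\tfrac13$ to every firm. The depot users receive $1$ in total, although they can secure $2$. Their gain from leaving is one third of the surplus.

\paragraph{Can another rule do better?}

The numbers $0$, $2$ and $3$ do not reveal which firms use the depot. A rule that sees only these numbers proposes the same allocation for every choice of $S$. Its three worst-paid firms receive at most $1$ together, and they may be the depot users. Hence no such rule guarantees a relative excess below $\tfrac13$. Theorem \ref{thm:Gately} shows that the Gately value guarantees $\tfrac13=1-2/\sqrt9$ in \emph{every} convex nine-player game with positive surplus.

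In this example the worths of the pairs identify $S$. Nevertheless, Theorem \ref{thm:Selector} shows that depth two is too small to select a Core allocation in all convex nine-player games. Depth three is enough, so the coalitions of four or five firms never need to be evaluated.

\section{Cooperative games, Gately values and depth}

A \emph{game} on $N=\{1,\ldots,n\}$, $n \geqslant 2$, is a function $v \colon 2^N \to \mathbb R$ with $v(\varnothing)=0$. We write $v_i=v(\{i\})$, and $S+i$ and $S-i$ for adding and removing a player. Put
\[
M_i=v(N)-v(N-i), \qquad v^*(S)=v(N)-v(N \setminus S), \qquad v^0(S)=v(S)-\sum_{i \in S} v_i .
\]
The number $v^0(N)$ is the \emph{surplus} of $v$. For $x \in \mathbb R^N$ let $x(S)=\sum_{i \in S}x_i$, and for $y \in \mathbb R$ let $y_+=\max\{y,0\}$.

An \emph{allocation} is a vector $x$ with $x(N)=v(N)$. The \emph{Core} $C(v)$ consists of the allocations with $x(S) \geqslant v(S)$ for all $S$. A \emph{value} on a class of games assigns an allocation to each game in the class. It is a \emph{Core selector} if this allocation always lies in the Core.

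A game is \emph{superadditive} if $v(S)+v(T) \leqslant v(S \cup T)$ for disjoint $S$ and $T$. It is \emph{convex} if each marginal contribution
\[
m_i(X)=m^v_i(X)=v(X+i)-v(X), \qquad X \subseteq N-i,
\]
is non-decreasing in $X$. Convex games are superadditive and have a non-empty Core \citep{Shapley1971}. A convex function of $|X \cap S|$ that vanishes at $0$ defines a convex game, and sums of convex games are convex.

Following \citet{GM2023}, call $v$ \emph{regular} if $\sum_i v_i \leqslant v(N) \leqslant M(N)$ and $v_i \leqslant M_i$ for all $i$, with $v_i<M_i$ for some $i$. For such a game and $\alpha>0$, the \emph{$\alpha$-Gately value} is
\begin{equation} \label{eq:Gately}
g^\alpha_i(v)=v_i+\frac{(M_i-v_i)^\alpha}{\sum_{j \in N}(M_j-v_j)^\alpha} \, v^0(N),
\end{equation}
and the \emph{Gately value} is $g=g^1$. Core allocations satisfy $v_i \leqslant x_i \leqslant M_i$, so a game with positive surplus and a non-empty Core is regular. A convex game with zero surplus is additive, and there we put $g^\alpha_i(v)=v_i$.

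\begin{definition}
Let $v$ have positive surplus. The \textbf{relative excess} of an allocation $x$ is
\[
\varepsilon(x,v)=\max_{S \subseteq N} \frac{v(S)-x(S)}{v^0(N)} \geqslant 0 .
\]
\end{definition}
A game is \emph{normalised} if $v_i=0$ for all $i$ and $v(N)=1$. The values $g^\alpha$, and the values $G^k$ defined below, commute with positive scaling and with the addition of additive games. In bounding their relative excess we may therefore assume that the game is normalised.

\begin{definition}
Let $k \geqslant 1$ be an integer. Two games on $N$ are \textbf{$k$-equivalent} if they agree on all coalitions $S$ with $|S| \leqslant k$ or $|S| \geqslant n-k$. A value has \textbf{depth} $k$ if it assigns the same allocation to any two $k$-equivalent games in its domain. The \textbf{optimal excess} at depth $k$ is
\[
\mathcal E(n,k)=\inf_f \, \sup_v \, \varepsilon(f(v),v),
\]
where $f$ ranges over the values of depth $k$ on the convex games on $N$, and $v$ ranges over those convex games that have positive surplus.
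\end{definition}
We do not require $f$ to be symmetric, continuous or linear. All $\alpha$-Gately values have depth one.

\section{The Gately value and the Core of $n$-player games}

\subsection{Sharp bounds on the excess}

Our upper bounds on the excess rest on an elementary inequality for the increasing function $\psi$ in (\ref{eq:psi}).

\begin{lemma} \label{lem:psi}
Let $0<a \leqslant b$, $r=b/a$, $0<p \leqslant 1$ and $q=1-p$. If $y \geqslant ap$ and $0 \leqslant z \leqslant bq$, then
\[
p-\frac{y}{y+z} \leqslant \psi(r).
\]
Equality holds if $y=ap$, $z=bq$ and $p=\sqrt r/(1+\sqrt r)$.
\end{lemma}

\begin{proof}
The left-hand side is at most $p-p/(p+rq)=(r-1)pq/(p+rq)$. Since $p+q=1$, we have $p+rq=(1+\sqrt r)^2pq+(p-\sqrt r \, q)^2$. Both assertions follow from $(r-1)/(1+\sqrt r)^2=\psi(r)$.
\end{proof}

\begin{theorem} \label{thm:Gately}
Let $n \geqslant 3$.
\begin{abet}
\item Let $v$ be a regular game such that
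\begin{equation} \label{eq:Middle}
v(S) \leqslant M(S) \quad \mbox{and} \quad v^0(S) \leqslant v^0(N-j) \qquad \mbox{whenever } 2 \leqslant |S| \leqslant n-2 \mbox{ and } j \notin S .
\end{equation}
Then $x=g(v)$ satisfies $v(S)-x(S) \leqslant \psi(n-2) \, v^0(N)$ for every coalition $S$.
\item The maximum of $\varepsilon(g(v),v)$ over all superadditive games with positive surplus and a non-empty Core is $\psi(n-2)$.
\item For $n \geqslant 4$, the maximum of $\varepsilon(g(v),v)$ over all convex games with positive surplus is $\psi(r_n)$. Moreover, $\psi(r_n) \leqslant 1-2/\sqrt n$, with equality if $n$ is a square.
\end{abet}
\end{theorem}

\begin{proof}
We begin with assertion (a). If the surplus is zero, then $x_i=v_i$ for all $i$. Regularity gives $v^0(N-j) \leqslant 0$, and (\ref{eq:Middle}) then gives $v^0(S) \leqslant 0$ for all $S$, as required.

Otherwise assume that $v$ is normalised. Then $x=M/M(N)$ with $M_i \geqslant 0$ and $M(N) \geqslant 1$. Hence $0 \leqslant x_i \leqslant M_i$, which gives the Core inequalities for coalitions of sizes $1$ and $n-1$. Now let $S$ have size $s \in \{2,\ldots,n-2\}$, and put $T=N \setminus S$, $p=v(S)$ and $q=1-p$. We may assume that $p>0$. By (\ref{eq:Middle}), each $j \in T$ has $0 \leqslant M_j=1-v(N-j) \leqslant q$. Therefore
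\begin{equation} \label{eq:MS}
M(S) \geqslant p \qquad \mbox{and} \qquad 0 \leqslant M(T) \leqslant (n-s) \, q .
\end{equation}
Since $x(S)=M(S)/(M(S)+M(T))$, Lemma \ref{lem:psi} with $a=1$ and $b=n-2$ gives $p-x(S) \leqslant \psi(n-2)$.

\medskip\noindent
For assertion (b), note that a non-empty Core implies the first inequality in (\ref{eq:Middle}) and that superadditivity implies the second. So the upper bound follows from (a). For $n=3$ there is nothing more to prove. For $n \geqslant 4$, take $0<p<1$ and $q=1-p$. Let $v(N)=1$, let $v(N-1)=v(N-2)=1-p/2$, let $v(X)=p$ if $\{1,2\} \subseteq X \neq N$, and let $v(X)=0$ otherwise.

This game is monotone, and any two coalitions of positive worth intersect, so it is superadditive. Its Core contains the allocation that pays $p/2$ to each of the players $1$ and $2$ and $q/(n-2)$ to each other player. We have $M_1=M_2=p/2$ and $M_j=q$ for $j \geqslant 3$. Thus $S=\{1,2\}$ has $M(S)=p$ and $M(T)=(n-2)q$, and the equality case of Lemma \ref{lem:psi} supplies a $p$ for which the bound is attained.

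\medskip\noindent
For assertion (c), let $v$ be convex and normalised, and keep the notation of (a). Build up $S$ one player at a time, starting from $i \in S$. Convexity gives $p \leqslant M(S)-M_i$. Averaging over $i \in S$ improves the first inequality in (\ref{eq:MS}) to $M(S) \geqslant ps/(s-1)$. Lemma \ref{lem:psi}, with $a=s/(s-1) \leqslant 2 \leqslant b=n-s$, now gives $p-x(S) \leqslant \psi(r_n)$.

Conversely, let $s=|S|$ attain the maximum that defines $r_n$. For $0<p<1$ consider the normalised convex game
\begin{equation} \label{eq:vp}
w_p(X)=\frac{p}{s-1} \, (|X \cap S|-1)_+ + (1-p) \, \mathbf 1_{\{T \subseteq X\}} .
\end{equation}
Here $w_p(S)=p$, $M_i=p/(s-1)$ on $S$, and $M_j=1-p$ on $T$. The equality case of Lemma \ref{lem:psi} applies again.

Finally, $(s-1)(n-s)/s=n+1-s-n/s \leqslant (\sqrt n-1)^2$, with equality at $s=\sqrt n$, and $\psi((\sqrt n-1)^2)=1-2/\sqrt n$.
\end{proof}

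For $n=3$, assertion (a) says that $g(v) \in C(v)$ for every regular game. This is the theorem of \citet{GM2023}; the other three-player games that their statement covers are additive. Since $r_4=1$, assertion (c) also contains Core membership for convex four-player games. For five players, $r_5=3/2$, and the largest relative excess on convex games is about $0.101$.

\subsection{Optimality of the Gately value}

The next proposition extends the argument of Section 2 to any depth.

\begin{proposition} \label{prop:Lower}
Let $n \geqslant 4k$. For every integer $s$ with $2k \leqslant s \leqslant n-2k$,
\[
\mathcal E(n,k) \geqslant 1-\frac ks-\frac sn .
\]
In particular, $\mathcal E(n,k) \geqslant 1-2\sqrt{k/n}-n^{-3/2}$.
\end{proposition}

\begin{proof}
For each coalition $S$ of size $s$, with complement $T$, define the convex game
\[
w_S(X)=(|X \cap S|-k)_+ + (k-|T \setminus X|)_+ .
\]
Both $S$ and $T$ have at least $2k$ members. Hence $w_S(X)=0$ if $|X| \leqslant k$, and $w_S(X)=s-|N \setminus X|$ if $|X| \geqslant n-k$. So all these games are $k$-equivalent and have surplus $s$. A value of depth $k$ assigns one allocation $x$ to all of them. Choose $S$ to consist of $s$ players with the smallest payoffs. Then $x(S) \leqslant s^2/n$ and $w_S(S)=s-k$, which proves the first inequality.

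For the second, take $s=\lceil \sqrt{kn} \, \rceil$. This is admissible because $2k \leqslant \sqrt{kn} \leqslant n/2 \leqslant n-2k$. Then
\[
1-\frac ks-\frac sn=1-2\sqrt{\frac kn}-\frac{(s-\sqrt{kn} \,)^2}{sn},
\]
and the last fraction is at most $n^{-3/2}$.
\end{proof}

\begin{theorem} \label{thm:Optimal}
Let $n \geqslant 4$.
\begin{abet}
\item We have $\psi(r_n)-n^{-3/2} \leqslant \mathcal E(n,1) \leqslant \psi(r_n)$.
\item If $n$ is a square, then $\mathcal E(n,1)=1-2/\sqrt n$. The $\alpha$-Gately value attains this optimum if and only if $\alpha=1$.
\end{abet}
\end{theorem}

\begin{proof}
Assertion (a) follows from Theorem \ref{thm:Gately}(c) and Proposition \ref{prop:Lower}. If $n=s^2$, the same two results give $\mathcal E(n,1)=1-2/s$ and show that $g$ attains it.

It remains to exclude $\alpha \neq 1$. In the game (\ref{eq:vp}) with $n=s^2$, the excess of $S$ at the $\alpha$-Gately value is
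\[
F(p)=p-\frac{1}{1+(s-1)\zeta^\alpha}, \qquad \mbox{where } \zeta=\frac{(s-1)(1-p)}{p}.
\]
At $p=1-1/s$ we have $\zeta=1$ and $d\zeta/dp=-s^2/(s-1)$. Hence $F(p)=1-2/s$ and $F'(p)=1-\alpha$ there. If $\alpha \neq 1$, then $F$ exceeds $1-2/s$ at a nearby point.
\end{proof}

\section{Values of higher depth on convex games}

\subsection{From the Gately value to the Shapley value}

In a convex game, $v_i$ and $M_i$ are a lower and an upper estimate of every marginal contribution of player $i$. The Gately value mixes these estimates. At depth $k$, better estimates are available. For $X \subseteq N-i$ put
\begin{align*}
\ell_i(X) & = \max \{ \, m_i(Q) \mid Q \subseteq X, \ |Q| \leqslant k-1 \, \}, \\
u_i(X) & = \min \{ \, m_i(Q) \mid X \subseteq Q \subseteq N-i, \ |Q| \geqslant n-k \, \}.
\end{align*}
These numbers are the same in $k$-equivalent games, and convexity gives $\ell_i(X) \leqslant m_i(X) \leqslant u_i(X)$.

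Let $\pi$ be an ordering of $N$, let $P_i$ be the set of predecessors of $i$, and let $R$ be an initial segment of $\pi$, possibly $\varnothing$ or $N$. We pay the lower estimate inside $R$ and the upper estimate outside it:
\begin{equation} \label{eq:z}
z_i(\pi,R)=\begin{cases} \ell_i(P_i) & \mbox{if } i \in R, \\ u_i(P_i) & \mbox{if } i \notin R. \end{cases}
\end{equation}
This vector need not be an allocation, but it satisfies many of the Core inequalities or their duals.

\begin{lemma} \label{lem:Cut}
Let $v$ be convex, let $z=z(\pi,R)$, and let $S,T \subseteq N$.
\begin{abet}
\item Let $i \in S$. If $i \notin R$ or $|P_i \cap S| \leqslant k-1$, then $z_i \geqslant m_i(P_i \cap S)$. Consequently, $z(S) \geqslant v(S)$ whenever $|S \cap R| \leqslant k$.
\item Let $i \in T$. If $i \in R$ or $|T \setminus P_i| \leqslant k$, then $z_i \leqslant m_i(P_i \cup (N \setminus T))$. Consequently, $z(T) \leqslant v^*(T)$ whenever $|T \setminus R| \leqslant k$.
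\end{abet}
\end{lemma}

\begin{proof}
We use the telescoping identities
\begin{equation} \label{eq:Telescope}
\sum_{i \in S} m_i(P_i \cap S)=v(S) \qquad \mbox{and} \qquad \sum_{i \in T} m_i(P_i \cup (N \setminus T))=v^*(T).
\end{equation}
In (a), if $i \notin R$, then $z_i \geqslant m_i(P_i) \geqslant m_i(P_i \cap S)$. If $i \in R$ and $|P_i \cap S| \leqslant k-1$, then $Q=P_i \cap S$ is admissible in the definition of $\ell_i(P_i)$. When $|S \cap R| \leqslant k$, every $i \in S$ falls under one of these cases, since $R$ is an initial segment.

In (b), put $Q=P_i \cup (N \setminus T)$. If $i \in R$, then $z_i \leqslant m_i(P_i) \leqslant m_i(Q)$. If $i \notin R$ and $|T \setminus P_i| \leqslant k$, then $|Q| \geqslant n-k$, so $Q$ is admissible in the definition of $u_i(P_i)$. When $|T \setminus R| \leqslant k$, every $i \in T$ falls under one of these cases, since $R \subseteq P_i$ for $i \notin R$.
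\end{proof}

Now give the players independent arrival times, uniform on $[0,1]$. Let $\pi$ be the order of arrival, let $R_\gamma$ be the set of players who arrive by time $\gamma$, and put $y^\gamma=\E \, z(\pi,R_\gamma)$. Each coordinate of $y^\gamma$ is continuous and non-increasing in $\gamma$. Lemma \ref{lem:Cut} gives $y^0(N) \geqslant v(N) \geqslant y^1(N)$. Hence $y^\gamma$ is an allocation for some $\gamma$. By monotonicity, all such $\gamma$ give the same vector.

\begin{definition}
The \textbf{Gately value of depth $k$} of a convex game $v$, denoted by $G^k(v)$, is the unique allocation in $\{ y^\gamma \mid 0 \leqslant \gamma \leqslant 1 \}$.
\end{definition}
By construction $G^k$ has depth $k$. For $k=1$ we get $y^\gamma_i=\gamma v_i+(1-\gamma)M_i$, so $G^1=g$. For $k \geqslant n$ we get $\ell_i=u_i=m_i$, so $G^k$ is the Shapley value.

\subsection{Exact Core selection}

We first ask at which depth some value always lies in the Core. We need the following consequence of the theorem of \citet{Spencer1985} and the bound of linear by hereditary discrepancy due to \citet{LSV1986}.

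\begin{lemma} \label{lem:Disc} \emph{\citep{Spencer1985,LSV1986}}
There is an absolute constant $c_0$ with the following property. If $m \geqslant n$, $\mathcal F$ is a family of at most $m$ subsets of $N$, and $\gamma \in [0,1]$, then some $R \subseteq N$ satisfies
\[
\big| \, |X \cap R|-\gamma |X| \, \big| \leqslant c_0 \sqrt m \qquad \mbox{for all } X \in \mathcal F .
\]
\end{lemma}

\begin{theorem} \label{thm:Selector}
Put $c=c_0\sqrt2$, and consider the class of all convex games on $N$.
\begin{abet}
\item If $n>4k$, there is no Core selector of depth $k$.
\item If $n \leqslant 3k+1$, there is a Core selector of depth $k$.
\item If $k \geqslant n/4+c\sqrt n$, there is a Core selector of depth $k$.
\end{abet}
\end{theorem}

\begin{proof}
For assertion (a), take $s=2k$ in Proposition \ref{prop:Lower}. This gives $\mathcal E(n,k) \geqslant \tfrac12-\tfrac{2k}{n}>0$.

For the other assertions, fix a convex game $v$ and let $\mathcal W$ be the set of convex games that are $k$-equivalent to it. It suffices to show that the closed convex set $\bigcap_{w \in \mathcal W}C(w)$ is non-empty. Its point nearest to $G^k(v)$ then depends only on $\mathcal W$ and defines the selector.

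Say that $x \in \mathbb R^N$ \emph{supports} $S$ if $x(S) \geqslant w(S)$ for all $w \in \mathcal W$, and that it \emph{caps} $T$ if $x(T) \leqslant w^*(T)$ for all $w \in \mathcal W$. Both properties are preserved by convex combinations. An allocation supports $S$ if and only if it caps $N \setminus S$. We seek an allocation that supports every coalition. The vector $z(\pi,R)$ is the same for all games in $\mathcal W$, so Lemma \ref{lem:Cut} shows that
\begin{equation} \label{eq:Support}
z(\pi,R) \mbox{ supports } S \mbox{ if } |S \cap R| \leqslant k, \quad \mbox{and caps } T \mbox{ if } |T \setminus R| \leqslant k .
\end{equation}

\medskip\noindent
We turn to assertion (b). If $n \leqslant 2k+1$, then $\mathcal W=\{v\}$ and we are done, so let $n>2k+1$. We first construct a vector $h$ that both supports and caps every coalition of size at most $2k$.

For $w \in \mathcal W$, a coalition $S$ of size $2k$ and $i \in S$, let $X$ be the set of predecessors of $i$ in a uniformly random ordering of $S$. Put
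\[
\phi_i(w,S)=\E \, m^w_i(X) \qquad \mbox{and} \qquad \phi^*_i(w,S)=\E \, m^w_i(X \cup (N \setminus S)).
\]
These are the Shapley values of the restrictions of $w$ and $w^*$ to $S$. Comparing such values within one convex game is the idea behind population monotonicity \citep{Sprumont1990}. We need to compare them across games, and claim that
\begin{equation} \label{eq:Cross}
\phi_i(w,S) \leqslant \phi^*_i(w',T) \qquad \mbox{for } w,w' \in \mathcal W, \ |S|=|T|=2k \mbox{ and } i \in S \cap T .
\end{equation}
Take a bijection $\sigma \colon S \to T$ that fixes $S \cap T$ pointwise. It carries a uniformly random ordering of $S$ to one of $T$. Hence $\phi^*_i(w',T)=\E \, m^{w'}_i(Q)$, where $Q=\sigma(X) \cup (N \setminus T)$. A member of $X$ either lies outside $T$ or is fixed by $\sigma$, so $X \subseteq Q$. Also, $|Q|=|X|+n-2k$. There are two cases.
\begin{itemize}
\item If $|X| \leqslant k-1$, then $m^w_i(X)=m^{w'}_i(X) \leqslant m^{w'}_i(Q)$.
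\item If $|X| \geqslant k$, then $|Q| \geqslant n-k$, and so $m^w_i(X) \leqslant m^w_i(Q)=m^{w'}_i(Q)$.
\end{itemize}
Taking expectations proves (\ref{eq:Cross}).

Let $h_i$ be the supremum of $\phi_i(w,S)$ over all $w \in \mathcal W$ and all $S \ni i$ of size $2k$. By (\ref{eq:Cross}) it is finite, and $\phi_i(w,S) \leqslant h_i \leqslant \phi^*_i(w,S)$ for all such $w$ and $S$. Any coalition $S'$ of size at most $2k$ lies in some $S$ of size $2k$. Convexity and (\ref{eq:Telescope}) give
\[
w(S') \leqslant \sum_{i \in S'} \phi_i(w,S) \leqslant h(S') \leqslant \sum_{i \in S'} \phi^*_i(w,S) \leqslant w^*(S').
\]
So $h$ has the required property.

Suppose that $h(N) \leqslant v(N)$, and fix any ordering $\pi$. By (\ref{eq:Support}), the vector $z(\pi,\varnothing)$ supports every coalition, including $N$, and caps those of size at most $k$. Some convex combination of $h$ and $z(\pi,\varnothing)$ is therefore an allocation. It supports the coalitions of size at most $2k$ and caps those of size at most $k$. Since $n \leqslant 3k+1$, a coalition with more than $2k$ members has a complement with at most $k$. Thus this allocation supports every coalition.

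If $h(N)>v(N)$, use $z(\pi,N)$ instead. This vector caps every coalition and supports those of size at most $k$. We obtain an allocation that supports the coalitions of size at most $k$ and caps those of size at most $2k$, which again suffices.

\medskip\noindent
For assertion (c), note that the allocations form an affine space of dimension $n-1$, in which those that support a given coalition form a convex set. By Helly's theorem it suffices to show that, for any family $\mathcal S$ of at most $n$ coalitions, some allocation supports all members of $\mathcal S$.

Let $\mathcal F$ consist of the members of $\mathcal S$ and their complements. For $j=0,\ldots,n$, choose $R_j$ by Lemma \ref{lem:Disc} with $m=2n$ and $\gamma=1-j/n$, taking $R_0=N$ and $R_n=\varnothing$. Let $S \in \mathcal S$ and $T=N \setminus S$. Since $j(n-j)/n \leqslant n/4$,
\begin{align*}
|S| \leqslant j \quad & \mbox{implies} \quad |S \cap R_j| \leqslant \left( 1-\tfrac jn \right) j+c\sqrt n \leqslant k, \\
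|S| \geqslant j \quad & \mbox{implies} \quad |T \setminus R_j| \leqslant \tfrac jn \, (n-j)+c\sqrt n \leqslant k .
\end{align*}
Let $x^j=z(\pi_j,R_j)$, where $\pi_j$ is any ordering with initial segment $R_j$. By (\ref{eq:Support}), $x^j$ supports each $S \in \mathcal S$ with $|S| \leqslant j$, and caps the complement of each $S \in \mathcal S$ with $|S| \geqslant j$.

We also have $x^0(N) \leqslant v(N) \leqslant x^n(N)$ by (\ref{eq:Support}). So for some $j<n$, a convex combination $x$ of $x^j$ and $x^{j+1}$ is an allocation. Take $S \in \mathcal S$. If $|S| \leqslant j$, both vectors support $S$. If $|S| \geqslant j+1$, both cap $N \setminus S$. In either case $x$ supports $S$.
\end{proof}

\begin{corollary}
The least depth $k^*(n)$ of a Core selector on convex $n$-player games satisfies
\[
\left\lceil \frac n4 \right\rceil \leqslant k^*(n) \leqslant \min \left\{ \left\lceil \frac{n-1}{3} \right\rceil , \ \left\lceil \frac n4+c\sqrt n \, \right\rceil \right\}.
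\]
In particular, $k^*(n)=n/4+O(\sqrt n)$, and $k^*(n)=\lceil n/4 \rceil$ for $n \leqslant 7$ and for $n \in \{9,10,13\}$.
\end{corollary}
We leave open whether $k^*(n)=\lceil n/4 \rceil$ for all $n$. Note also that the selectors above are projections of $G^k$. We do not assert that $G^k$ itself is a Core selector in these ranges.

The next example shows that convexity cannot be replaced by superadditivity and a non-empty Core.

\begin{example} \label{ex:Super}
Let $n \geqslant 2k+2$, and take $\eta$ slightly larger than $(k+1)/n$. For $|S|=k+1$, let $w_S(N)=1$, let $w_S(X)=\eta$ if $X \neq N$ and either $S \subseteq X$ or $|X| \geqslant n-k$, and let $w_S(X)=0$ otherwise. These games are $k$-equivalent. They are monotone and any two coalitions of positive worth intersect, so they are superadditive.

Divide $\eta$ equally within $S$ and $1-\eta$ equally outside $S$. This allocation is close to equal division, and $(n-k)/n>(k+1)/n$. So it lies in $C(w_S)$ if $\eta$ is close enough to $(k+1)/n$. However, in any allocation the $k+1$ worst-paid players receive less than $\eta$, so the Cores of these games have no common point. On superadditive games with a non-empty Core, a Core selector of depth $k$ therefore exists if and only if $n \leqslant 2k+1$.
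\end{example}

\subsection{The optimal excess at every depth}

Our last theorem shows that $G^k$ comes close to the lower bound of Proposition \ref{prop:Lower} for all $n$ and $k$.

\begin{theorem} \label{thm:Depth}
Let $k \geqslant 1$ and $\varepsilon_0=( 1-2\sqrt{k/n} \, )_+$.
\begin{abet}
\item For every convex game $v$ with positive surplus, $e=\varepsilon(G^k(v),v)$ satisfies $e \, (e-\varepsilon_0) \leqslant 5/n$.
\item With the supremum taken over these games,
\[
\varepsilon_0-n^{-3/2} \leqslant \mathcal E(n,k) \leqslant \sup_v \, \varepsilon(G^k(v),v) \leqslant \varepsilon_0+\sqrt{5/n} .
\]
If $n \geqslant 5k$, the term $\sqrt{5/n}$ can be replaced by $48/n$.
\end{abet}
\end{theorem}

\begin{proof}
To prove assertion (a), assume that $v$ is normalised and that $e>\varepsilon_0$. All marginal contributions are then non-negative, and so are all vectors (\ref{eq:z}). Write $x=G^k(v)=y^\gamma$ and $\theta=1-\gamma$. Let $S$ be a coalition of maximal excess, and put $T=N \setminus S$, $s=|S|$, $t=|T|$, $p=v(S)$ and $q=1-p$. Then
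\[
e=p-x(S)=x(T)-q>0 .
\]
By Lemma \ref{lem:Cut}, this forces $s>k$ and $t>k$. For an integer $m>k$, let $J_m$ be binomial with parameters $m$ and $\gamma$, and put $\lambda_m=\E(J_m-k)_+/(m-k)$.

\medskip\noindent
\emph{Step 1: A lower bound on $x(S)$.} List the members of $S$ in order of arrival as $i_1,\ldots,i_s$. This ordering is uniformly distributed and independent of $J=|S \cap R_\gamma|$, which has the law of $J_s$. Put $d_r=\E \, m_{i_r}(\{i_1,\ldots,i_{r-1}\})$. By convexity and exchangeability, $0 \leqslant d_1 \leqslant \cdots \leqslant d_s$, and these numbers sum to $p$.

By Lemma \ref{lem:Cut}(a), player $i_r$ receives at least $m_{i_r}(\{i_1,\ldots,i_{r-1}\})$ in $z(\pi,R_\gamma)$ unless $k<r \leqslant J$. In that case she receives at least $0$. Since $\Prob(J \geqslant r)$ is non-increasing in $r$, Chebyshev's sum inequality gives
\begin{equation} \label{eq:xS}
p-x(S) \leqslant \sum_{r=k+1}^s \Prob(J \geqslant r) \, d_r \leqslant \lambda_s \sum_{r=k+1}^s d_r \leqslant \lambda_s \, p .
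\end{equation}

\medskip\noindent
\emph{Step 2: An upper bound on $x(T)$.} List the members of $T$ in reverse order of arrival as $j_1,\ldots,j_t$. This ordering is uniformly distributed and independent of $K=|T \setminus R_\gamma|$, which is binomial with parameters $t$ and $\theta$. The numbers $d^*_r=\E \, m_{j_r}(N \setminus \{j_1,\ldots,j_r\})$ are non-negative and non-increasing, and they sum to $q$. Hence $d^*_k \leqslant q/k$.

By Lemma \ref{lem:Cut}(b), player $j_r$ receives at most $m_{j_r}(N \setminus \{j_1,\ldots,j_r\})$ unless $k<r \leqslant K$. In that case the definition of $u_{j_r}$ bounds her payoff by $m_{j_r}(N \setminus \{j_1,\ldots,j_{k-1},j_r\})$, which has mean $d^*_k$ and is independent of $K$. With $B=\E(K-k)_+$ and $b=1+B/k$, we obtain
\begin{equation} \label{eq:xT}
x(T) \leqslant q+B \, d^*_k \leqslant bq .
\end{equation}

\medskip\noindent
\emph{Step 3: Keeping the size of $S$ away from $k$.} The sequence $\lambda_m$ is non-decreasing. To see this, obtain $J_m$ from $J_{m+1}$ by deleting a random trial, and condition on $J_{m+1}=j$. If $j \leqslant k$, then $(J_m-k)_+=0$. If $j>k$, then $J_m \geqslant k$, and the conditional mean of $(J_m-k)_+/(m-k)$ is
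\[
1-\frac{m \, (m+1-j)}{(m+1)(m-k)} \leqslant 1-\frac{m+1-j}{m+1-k}=\frac{j-k}{m+1-k} .
\]
Hence $\lambda_m \leqslant \lambda_{m+1}$.

Put $\nu=\max\{n,4k\}$ and $\kappa=\sqrt{k/\nu} \leqslant \tfrac12$, so that $\varepsilon_0=1-2\kappa$. Let
\[
s'=\max \left\{ s, \ k+\left\lfloor \tfrac12 \nu\kappa(1-\kappa) \right\rfloor \right\}.
\]
We claim that
\begin{equation} \label{eq:sprime}
s'-k \geqslant \frac{\nu\kappa}{8} \qquad \mbox{and} \qquad t \left( 1-\frac{k}{s'} \right) \leqslant \nu (1-\kappa)^2 .
\end{equation}
The first inequality follows from $\max\{1,\lfloor y \rfloor\} \geqslant y/2$ and $1-\kappa \geqslant \tfrac12$. For the second, if $s'=s$, then
\[
t \left( 1-\frac ks \right) \leqslant \nu+k-s-\frac{k\nu}{s} \leqslant (\sqrt\nu-\sqrt k)^2=\nu(1-\kappa)^2 .
\]
If $s'>s$, then $s' \leqslant \tfrac12\nu\kappa(1+\kappa)$, so $1-k/s' \leqslant (1-\kappa)/(1+\kappa)$. Multiplying by $t \leqslant \nu-k=\nu(1-\kappa^2)$ proves the claim.

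\medskip\noindent
\emph{Step 4: Combining the bounds.} Put $A=\E(J_{s'}-k)_+$ and $a=1-\lambda_{s'}=1-A/(s'-k)$. By (\ref{eq:xS}) and Step 3, $x(S) \geqslant ap$. Together with (\ref{eq:xT}), this gives $e \leqslant A/(s'-k)$ and $e \leqslant qB/k$. Since $x(S) \geqslant 0$, we also have $q \leqslant 1-e<2\kappa$. Using (\ref{eq:sprime}) and $k=\nu\kappa^2$, we find $A \geqslant e\nu\kappa/8$ and $B \geqslant e\nu\kappa/2$. Therefore
\begin{equation} \label{eq:delta}
\delta := \frac{1}{4A}+\frac{1}{4B} \leqslant \frac{5}{2e\nu\kappa} .
\end{equation}
As $B>0$, we have $\theta>0$. As $(J_{s'}-k)_+/(s'-k) \leqslant J_{s'}/s'$, we have $a \geqslant \theta$.

Every bounded random variable $Y$ satisfies
\[
4 \, \E Y_+ \cdot \E(-Y)_+=(\E|Y|)^2-(\E Y)^2 \leqslant \operatorname{Var} Y ,
\]
which is a form of the mean-variance bound of \citet{Scarf1958}. Applied to $J_{s'}-k$ and $K-k$, whose variances are at most $\theta s'$ and $\theta t$, it yields
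\begin{align*}
a(s'-k) & = \theta s'-\E(k-J_{s'})_+ \geqslant \theta s' \left( 1-\frac{1}{4A} \right), \\
bk & = \theta t+\E(k-K)_+ \leqslant \theta t \left( 1+\frac{1}{4B} \right).
\end{align*}
Hence $bk/t \leqslant a(1-k/s')+\theta\delta \leqslant a \, (1-k/s'+\delta)$. Multiply by $t/(a\nu)$ and use (\ref{eq:sprime}) and $t \leqslant \nu$ to get
\[
\kappa^2 \, \frac ba \leqslant (1-\kappa)^2+\delta \leqslant (1-\kappa+\delta)^2 ,
\]
where the last step uses $\kappa \leqslant \tfrac12$. Thus $1+\sqrt{b/a} \leqslant (1+\delta)/\kappa$.

Finally, apply Lemma \ref{lem:psi} to the numbers $x(S) \geqslant ap$ and $x(T) \leqslant bq$, whose sum is $1$. With (\ref{eq:delta}) it gives
\[
e \leqslant 1-\frac{2}{1+\sqrt{b/a}} \leqslant 1-\frac{2\kappa}{1+\delta} \leqslant \varepsilon_0+2\kappa\delta \leqslant \varepsilon_0+\frac{5}{e\nu} .
\]
Since $\nu \geqslant n$, assertion (a) follows.

\medskip\noindent
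In assertion (b), the lower bound is Proposition \ref{prop:Lower} if $n \geqslant 4k$, and is trivial otherwise. The middle inequality holds because $G^k$ has depth $k$. If $e>\varepsilon_0$, then (a) gives both $(e-\varepsilon_0)^2 \leqslant 5/n$ and $\varepsilon_0(e-\varepsilon_0) \leqslant 5/n$. The first inequality is the general upper bound. The second gives the bound for $n \geqslant 5k$, where $\varepsilon_0 \geqslant 1-2/\sqrt5>5/48$.
\end{proof}

\end{document}
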